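# Simultaneous Clustering of Multiple Networks with Guarantees in the Sum Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous clustering seeks one partition of $n$ nodes that is well connected in each of $p$ graphs and cuts little edge weight. Suppose some partition has conductance $\alpha_i$ in graph $i$ and cuts an $\varepsilon$ fraction of the total weight. The JointCluster theorem of Narayanan, Vetta, Schadt and Zhu then gives a conductance that vanishes with $\varepsilon$. It bounds the cut weight only in the min graph, which may be empty.

For any $p$, we find in polynomial time a partition that cuts at most a $9\varepsilon\log n$ fraction of the weight of *all* the graphs and has *ambient* conductance $\Omega(\alpha_i/\sqrt{\log n})$ in each. Ambient conductance is a relaxation that lets clusters share the edges outside them. A refinement of this partition also improves both JointCluster bounds in their original form. For polynomially bounded weights, a second algorithm cuts only a $17p\varepsilon$ fraction, with a polylogarithmic loss in ambient conductance.

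The relaxation cannot simply be dropped: with ordinary conductance, such guarantees are NP-hard already for two graphs. We do obtain ordinary conductance $\Omega(\alpha_i/\sqrt{\log n})$ and cut fraction $O(\varepsilon\log n)$ in two cases: when $p=1$, and when no node sends more than an $\alpha_i/2$ fraction of its weight in graph $i$ out of its reference cluster.

## Author Summary

Networks measured on the same genes often have few edges in common. A guarantee that protects only their common edges therefore says little about a joint clustering. We give algorithms that account for every edge of every network, provided that a cluster may be held together partly by connections passing outside it. We also prove that some such allowance is unavoidable unless P = NP.

## Introduction

Kannan, Vempala and Vetta [2] judge a clustering by the conductance of its clusters and the weight of its inter-cluster edges. Narayanan et al. [1] carried this framework to several graphs on one node set. Their problem charges each inter-cluster pair the sum of its weights in the graphs. Their theorem, however, bounds only the minimum of those weights, and they address the sum with a heuristic. Their conductance bound also carries a factor $\varepsilon$, so it weakens as the best clustering becomes cleaner. Li, Narayanan and Vetta [3] later studied the complexity of finding a single simultaneous cluster under density and connectivity measures.

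Progress on one graph has come from expander decomposition [4]. Bansal, Jambulapati and Saranurak [5] reach conductance $\phi$ by cutting a $\phi\log^{1+o(1)}n$ fraction of the edges. Anand [6] lowers this to $O(\phi\log n\log\log n)$. These bounds do not refer to the best clustering of the input, so with a budget of $\varepsilon$ they promise conductance below $\varepsilon$, however large $\alpha_i$ is. They also give no control over the cost in one graph of a cut made in another.

We address both difficulties by choosing the partition for all graphs at once, through a convex program. The connectivity that we guarantee is a cut version of the simultaneous mixing used in weak expander decompositions [7,8]. To our knowledge, this is the first approximation guarantee for the summed cost in this framework. We complement it with a hardness theorem for ordinary conductance, and with two settings in which that hardness disappears.

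## Results

### A convex program controls the edges lost in all graphs

The program assigns each node, in each graph, a probability distribution that stands for its cluster. It pays for an edge when the distributions at the two ends differ. Its constraints stop these distributions from spreading across sparse cuts. We then group nodes whose distributions are close in every graph.

The table compares the guarantees when sparsest cuts are approximated within $O(\sqrt{\log n})$ [9]. Costs are fractions of the total weight of all graphs, and $Q$ is the quality of a tree cut sparsifier.

| Result | Conductance in $G_i$ | Cost | Cost measured in |
|---|---|---|---|
| Theorem 2, from [1] | $\Omega\big(\varepsilon\alpha_i/(\sqrt{\log n}\log\frac n\varepsilon)\big)$ | $O(\varepsilon\sqrt{\log n}\log\frac n\varepsilon)$ | min graph |
| Theorem 3(a,b) | ambient $\Omega(\alpha_i/\sqrt{\log n})$ | $9\varepsilon\log n$ | sum graph |
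| Theorem 3(d) | ambient as above, and ordinary $\Omega(\varepsilon/\sqrt{\log n})$ | $10\varepsilon\log n$ | min graph |
| Theorem 4 | ambient $\alpha_i/8Q$ | $17p\varepsilon$ | sum graph |
| Theorem 5(a), $p=1$ | $\Omega(\alpha_1/\sqrt{\log n})$ | $(7\log n+5)\varepsilon$ | the graph itself |

Ambient conductance stays close to the ordinary notion. In each graph, the clusters of Theorem 3 have cores of high ordinary conductance, and we bound the volume left outside these cores.

### Cut improvement gives ordinary conductance in two settings

The JointCluster implementation improves each cut by a flow computation [10], but its analysis does not use this step. We show that a step of this kind has provable value. For one graph, it removes the logarithm from the conductance bound of [2] and the sparsest cut approximation factor from the cost bound. For any number of graphs, it never splits a reference cluster whose nodes each send little weight outside it.

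### Ordinary conductance is out of reach for two graphs

We construct pairs of graphs that have a clustering of constant conductance and polynomially small cost. On these pairs, it is NP-hard to keep even inverse-polynomial conductance while cutting less than $2/5$ of the weight. The same instances show that, for ordinary conductance, a dependence on $\varepsilon$ like that in Theorem 2 is needed even when cost is measured in the min graph.

## Discussion

Both losses in Theorem 3(a,b) meet familiar barriers (Text S1, final remarks). A smaller conductance loss would improve the $O(\sqrt{\log n})$ estimate of graph conductance [9]. A smaller cost factor for unrestricted $p$ would improve the $O(\log n)$ approximation of multicut [11].

For $p\ge2$, our gain in the original pair of measures, ordinary conductance and min-graph cost, is modest and rests on a standard charging argument. Theorem 6 shows that no large gain is possible there. The main advance is the passage to the sum graph with a conductance independent of $\varepsilon$.

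We leave open whether, for fixed $p$, a constant cost factor and a loss of $O(\sqrt{\log n})$ in ambient conductance can be achieved together. The algorithms have not been tested on biological data.

## Methods

### Single graph clustering review

A graph $G=(V,a)$ has $n\ge2$ nodes and symmetric non-negative rational weights, with loops allowed. Write $a(S,T)=\sum_{u\in S,v\in T}a(u,v)$, and call $a(S)=a(S,V)$ the volume of $S$. Logarithms have base two. We assume that all nodes have positive volume. Giving an isolated node a loop of negligible weight reproduces the convention of [1].

A cut $(S,C\setminus S)$ of a cluster $C$ has conductance
$$\frac{a(S,C\setminus S)}{\min(a(S),a(C\setminus S))}.$$
A partition has conductance at least $\alpha$ if every cut of every cluster does. Let $X$ be its set of unordered inter-cluster pairs. The partition is an $(\alpha,\varepsilon)$ clustering if also $a(X)\le\frac\varepsilon2a(V)$.

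A *$(K,\nu)$ oracle*, with $K\ge1$ and $0<\nu\le1$, takes a cluster whose sparsest cut has conductance $x$ and returns a cut of conductance at most $Kx^\nu$. Polynomial-time oracles exist with parameters $(O(\sqrt{\log n}),1)$ [9] and $(O(1),\frac12)$ [2]. If the oracle is randomized, statements that use it hold with high probability.

**Theorem 1 ([2], as stated in [1]).** *Given a graph with an $(\alpha,\varepsilon)$ clustering, recursive cutting finds a clustering of quality*
$$\left(\Big(\frac{\alpha}{6K\log(n/\varepsilon)}\Big)^{1/\nu},\ (12K+2)\varepsilon^\nu\log\frac n\varepsilon\right).$$

### Simultaneous clustering problem

We are given graphs $G_i=(V,a_i)$ and thresholds $\alpha_i\in(0,1]$, for $1\le i\le p$. The sum graph has weights $a_s=\sum_ia_i$, and the min graph has weights $a_m=\min_ia_i$.

Let OPT be the least value of $a_s(X)$ among partitions with conductance at least $\alpha_i$ in every $G_i$. For $0<\varepsilon\le1$, the graphs admit an $(\{\alpha_i\},\varepsilon)$ simultaneous clustering exactly when $\mathrm{OPT}\le\frac\varepsilon2a_s(V)$.

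**Theorem 2 ([1]).** *If the graphs admit an $(\{\alpha_i\},\varepsilon)$ simultaneous clustering, JointCluster finds a partition with conductance at least $\big(\varepsilon\alpha_i/(2K\log\frac n\varepsilon)\big)^{1/\nu}$ in $G_i$ and with $a_m(X)\le(8K+3)\varepsilon^\nu\log\frac n\varepsilon\,a_s(V)$.*

For a partition $\mathcal P$ and a set $S\subseteq V$, put
$$\mu_i(S)=\sum_{C\in\mathcal P}\min\big(a_i(C\cap S),\,a_i(C\setminus S)\big).$$
We say that $\mathcal P$ has **ambient conductance** at least $\phi$ in $G_i$ if
$$a_i(S,V\setminus S)\ge\phi\,\mu_i(S)\qquad\text{for all }S\subseteq V.$$
Thus outside edges may support a cluster, but all clusters must share their weight.

Ordinary conductance $\phi$ implies ambient conductance $\phi$, by summing over clusters. The two notions agree for the partition $\{V\}$. Refining a partition cannot increase $\mu_i$, so it preserves ambient conductance. Conversely, ambient conductance $\phi$ becomes ordinary conductance $\phi/2$ after a degree-preserving rewiring of the inter-cluster edges (Claim 1).

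### Algorithms and guarantees

**The convex program.** Its variables are probability distributions $y^i_u$ on $V$, one for each graph $i$ and node $u$. Put
$$x(u,v)=\max_i\tfrac12\|y^i_u-y^i_v\|_1.$$
Given numbers $\lambda_i$ and families $\mathcal M_i$ of semimetrics on $V$, we minimize $F(y)=\sum_{\{u,v\}}a_s(u,v)x(u,v)$ subject to
$$\sum_{\{u,v\}}a_i(u,v)\rho(u,v)\ \ge\ \frac{\lambda_i}{2}\sum_{u,v\in V}a_i(u)\,y^i_u(v)\,\rho(u,v)\qquad\text{for all }i\text{ and }\rho\in\mathcal M_i.\tag{1}$$
The use of distributions follows metric labeling [12], and the constraints are modelled on the expansion certificates of [9].

The first algorithm takes $\mathcal M_i$ to be the semimetrics of negative type, meaning those of the form $\rho(u,v)=\|z_u-z_v\|_2^2$. It sets
$$\lambda_i=\max\big(\alpha_i^2/2,\ \alpha_i/\kappa\big),$$
where $\kappa=O(\sqrt{\log n})$ is a rational upper bound on the integrality gap in fact (B) below. It then partitions $V$ into sets of $x$-diameter at most $1/2$.

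**Theorem 3.** *For any number of graphs, we can find in polynomial time a partition $\mathcal P$ with the following properties.*

*(a) $a_s(X)\le9\log n\cdot\mathrm{OPT}$.*

*(b) The ambient conductance of $\mathcal P$ in each $G_i$ is at least $\lambda_i/5=\Omega\big(\max(\alpha_i^2,\alpha_i/\sqrt{\log n})\big)$.*

*(c) For each $i$, we can find in each cluster a possibly empty core with ordinary conductance at least $(\alpha_i/4K)^{1/\nu}$ in $G_i$. The sets $R_i$ of nodes outside these cores satisfy $\sum_i\alpha_ia_i(R_i)=O(\log n)\,\mathrm{OPT}$.*

*(d) Given $\varepsilon$ for which an $(\{\alpha_i\},\varepsilon)$ simultaneous clustering exists, we can find a refinement of $\mathcal P$ that retains (b), has ordinary conductance at least $(\varepsilon/K)^{1/\nu}$ in every $G_i$, and has min-graph cost at most $5\varepsilon\log n\,a_s(V)$.*

Part (d) improves both bounds of Theorem 2, for every oracle.

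**Rounding on trees.** A *tree cut sparsifier of quality $Q$* for $(V,a)$ is an edge-weighted tree with leaf set $V$ and the following property. For every $S\subseteq V$, the least weight of tree edges separating $S$ from $V\setminus S$ lies between $a(S,V\setminus S)$ and $Q\,a(S,V\setminus S)$. For polynomially bounded weights, Räcke and Shah [13] construct one in polynomial time with $Q=O(\log^{1.5}n\log\log n)$. Any better construction can be substituted.

**Theorem 4.** *Given a tree cut sparsifier of quality $Q$ for each $G_i$, we can find in expected polynomial time a partition with $a_s(X)\le17p\cdot\mathrm{OPT}$ and ambient conductance at least $\alpha_i/(8Q)$ in every $G_i$.*

**Recursive cutting with improvement.** The procedure *Split* takes a starting partition and thresholds $\tau_i>0$. Suppose the oracle finds, in some cluster $W$ and graph $G_i$, a cut $(S,W\setminus S)$ of conductance at most $\tau_i$. Split then computes a set $A\subseteq W$ minimizing
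$$a_i(A,W\setminus A)+2\tau_i\,a_i(A\triangle S),\tag{2}$$
and replaces $W$ by $A$ and $W\setminus A$. This is one minimum cut computation, in the spirit of [10]. Split stops when the oracle finds no such cut.

**Theorem 5.** *Run Split from $\{V\}$ with $\tau_i=\alpha_i/8$. Its output has ordinary conductance at least $(\alpha_i/8K)^{1/\nu}$ in every $G_i$. Moreover:*

*(a) If $p=1$, then $a_1(X)\le(7\log n+5)\,\mathrm{OPT}$.*

*(b) For any $p$, suppose that a partition with inter-cluster pairs $X^*$ has conductance at least $\alpha_i$ in each $G_i$. Suppose also that $a_i(u,V\setminus D)\le\frac{\alpha_i}2a_i(u)$ for every $i$, every cluster $D$ of that partition, and every $u\in D$. Then $X\subseteq X^*$.*

Part (a) improves both bounds of Theorem 1 asymptotically.

### Limits of ordinary conductance

**Theorem 6.** *Fix an integer $c\ge1$ and a polynomial-time computable rational function $\phi=\phi(n)\in[n^{-c},1]$. Consider pairs of graphs that admit a $(\{\frac19,\frac19\},n^{-c})$ simultaneous clustering. It is NP-hard to find a partition that has ordinary conductance at least $\phi$ in both graphs and satisfies at least one of*
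$$a_s(X)<\tfrac15a_s(V),\qquad a_m(X)<\tfrac1{60}\min(1,\phi\log n)\,a_s(V).$$

## Supporting Information

### Text S1. Algorithm analysis

We first collect the cited tools and four claims, and then prove the theorems. Throughout, $\mathcal P^*$ is a partition attaining OPT and $X^*$ is its set of inter-cluster pairs, except in the proof of Theorem 5(b). We drop the index $i$ when one graph is under discussion.

#### Claims and notations

We use the following published facts.

**(A) Cheeger's inequality [14].** If a cluster $D$ has conductance at least $\alpha$, then every $f:D\to\mathbb R$ satisfies
$$\sum_{\{u,v\}\subseteq D}a(u,v)(f(u)-f(v))^2\ge\frac{\alpha^2}2\sum_{\{u,v\}\subseteq D}\frac{a(u)a(v)}{a(D)}(f(u)-f(v))^2.$$
This is the usual inequality, with edges leaving $D$ treated as loops.

**(B) The Goemans–Linial integrality gap [9,15].** There is $\kappa=O(\sqrt{\log n})$ with the following property. Suppose non-negative pair weights $c,d$ on at most $n$ points satisfy $c(S,\bar S)\ge\alpha\,d(S,\bar S)$ for every cut. Then $\sum c\rho\ge(\alpha/\kappa)\sum d\rho$ for every semimetric $\rho$ of negative type.

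**(C) Region growing [11].** Given a semimetric $x$ and weights $c$ on $n$ points, one can find in polynomial time a partition into sets of diameter at most $1/2$ whose inter-cluster weight is at most $8\ln(n+1)\sum_{\{u,v\}}c(u,v)x(u,v)$. This is the procedure of [11] with radii below $1/4$.

**(D) Correlated sampling [12].** Given distributions $\pi_u$ on a finite set, one can sample labels $\ell(u)\sim\pi_u$ in expected polynomial time so that $\Pr[\ell(u)\ne\ell(v)]\le\|\pi_u-\pi_v\|_1$ for all $u,v$.

**Claim 1.** *Suppose $\mathcal P$ has ambient conductance at least $\phi$. Its inter-cluster edges can be replaced by edges inside clusters, preserving all node volumes, so that $\mathcal P$ has ordinary conductance at least $\phi/2$.*

*Proof.* For $u$ in a cluster $C$, let $b(u)=a(u,V\setminus C)$. Delete the inter-cluster edges. If $b(C)>0$, add weight $b(u)b(v)/b(C)$ to every pair $u,v\in C$, including $u=v$. This preserves volumes. A cut $(S,T)$ of $C$ with $b(S)\le b(T)$ now has weight at least
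$$a(S,T)+\tfrac12b(S)\ge\tfrac12a(S,V\setminus S)\ge\tfrac\phi2\min(a(S),a(T)).\qquad\square$$

**Claim 2.** *The program has a feasible point of value OPT in each of these cases:*

*(i) $\mathcal M_i$ consists of semimetrics of negative type, and $\lambda_i=\max(\alpha_i^2/2,\alpha_i/\kappa)$.*

*(ii) $\mathcal M_i$ consists of cut semimetrics, and $\lambda_i=\alpha_i$.*

*Proof.* For $u\in D\in\mathcal P^*$, let $y^i_u(v)=a_i(v)/a_i(D)$ for $v\in D$, and zero elsewhere. Then $x$ is the indicator of $X^*$, so $F(y)=\mathrm{OPT}$. The right side of (1) equals
$$\lambda_i\sum_{D\in\mathcal P^*}\ \sum_{\{u,v\}\subseteq D}d(u,v)\rho(u,v),\qquad d(u,v)=\frac{a_i(u)a_i(v)}{a_i(D)}.$$
Every cut $(S,T)$ of $D$ satisfies
$$a_i(S,T)\ge\alpha_i\min(a_i(S),a_i(T))\ge\alpha_i\,d(S,T).$$
Summing over $D$ proves (ii). For (i), apply (B) to each $D$, and apply (A) to each coordinate of the vectors representing $\rho$. $\square$

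For $S\subseteq V$, let $q^i_u(S)$ be the mass that $y^i_u$ places on the side of the cut $(S,V\setminus S)$ that does not contain $u$. For the semimetric of this cut, (1) reads
$$a_i(S,V\setminus S)\ge\frac{\lambda_i}2\sum_ua_i(u)\,q^i_u(S).\tag{3}$$

**Claim 3.** *When Split divides $W$ into $A$ and $B$ using $G_i$, both parts are nonempty and*
$$a_i(A,B)\le\tau_i\min(a_i(A),a_i(B)).$$
*Every $T\subseteq A$ satisfies*
$$a_i(T,B)\le a_i(T,A\setminus T)+2\tau_ia_i(T),\tag{4}$$
*and the same holds with $A$ and $B$ exchanged. The final partition has conductance at least $(\tau_i/K)^{1/\nu}$ in every $G_i$.*

*Proof.* Let $s=\min(a(S),a(W\setminus S))$ and $e=a(A\triangle S)$. Comparing $A$ with $S$ in (2) gives $a(A,B)\le\tau(s-2e)$. Hence $e\le s/2$, and both parts have volume at least $s-e>0$. This proves the first assertion.

Moving $T$ from $A$ to $B$ changes the cut weight by $a(T,A\setminus T)-a(T,B)$. It raises the second term of (2) by at most $2\tau a(T)$. Minimality gives (4).

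Finally, the oracle would find a cut of conductance at most $\tau_i$ in any cluster of conductance below $(\tau_i/K)^{1/\nu}$. $\square$

**Claim 4 (standard).** *For any non-negative node weights $\omega$ and any sequence of splits of clusters $W$ into parts $A,B$,*
$$\sum_{\text{splits}}\min(\omega(A),\omega(B))\le\tfrac12\omega(V)\log n.$$

*Proof.* The potential $\sum_W\omega(W)\log(\omega(V)/\omega(W))$, summed over current clusters of positive weight, lies in $[0,\omega(V)\log n]$. A split with $\omega(A)=t\,\omega(W)$ raises it by $\omega(W)H(t)$, where $H$ is the binary entropy. Concavity gives $H(t)\ge2\min(t,1-t)$. $\square$

#### Proof of Theorem 3

*Solving the program.* Scale all weights by a common factor so that they are integers. Let $g_i(y)$ be the maximum of the right side minus the left side of (1), over semimetrics of negative type with values in $[0,1]$. The function $g_i$ is convex and non-negative. Semidefinite programming evaluates it to any desired precision.

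Put $M=20(a_s(V)+1)/\min_i\lambda_i$. The ellipsoid method [16] minimizes $F+M\sum_ig_i$ over the product of simplices, within additive error $1/(50n)$, in polynomial time. By Claim 2(i), the resulting point satisfies
$$F(y)\le\mathrm{OPT}+\frac1{50n},\qquad g_i(y)\le\frac{\lambda_i}{20}.$$
Cut semimetrics have negative type, so (3) holds for every $S$ up to an additive $\lambda_i/20$. Let $\mathcal P$ be the partition given by (C) for the semimetric $x$ and the weights $a_s$.

*Part (a).* We have
$$a_s(X)\le8\ln(n+1)\Big(\mathrm{OPT}+\frac1{50n}\Big).$$
If $\mathrm{OPT}=0$, this is less than one, so $a_s(X)=0$. Otherwise $\mathrm{OPT}\ge1$, and $\ln(n+1)\le1.1\log n$ gives (a).

*Part (b).* Fix a graph and a set $S$, and let $C\in\mathcal P$ meet both $S$ and its complement. Choose $u\in C\cap S$ and $u'\in C\setminus S$, each minimizing $q_v(S)$ over its own part of $C$. Since $x(u,u')\le1/2$,
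$$q_u(S)+q_{u'}(S)=1-y_u(S)+y_{u'}(S)\ge\tfrac12.$$
Consequently
$$\sum_{v\in C}a(v)q_v(S)\ge q_u(S)\,a(C\cap S)+q_{u'}(S)\,a(C\setminus S)\ge\tfrac12\min\big(a(C\cap S),a(C\setminus S)\big).$$
Summing over clusters and using (3) gives
$$a(S,V\setminus S)\ge\frac\lambda4\mu(S)-\frac\lambda{20}.$$
The number $\mu(S)$ is an integer. When it is positive, the right side is at least $\lambda\mu(S)/5$. When it is zero, there is nothing to prove.

*Part (c).* Fix a graph and put $\phi=\lambda/5$. We first show that every $S\subseteq V$ satisfies
$$\mu(S)\le\frac{a(X^*)}\phi+\frac{a(S,V\setminus S)}\alpha.\tag{5}$$
Let $\hat S$ be the union of the clusters of $\mathcal P^*$ that have more than half of their volume in $S$. The conductance of $\mathcal P^*$ gives $a(S\triangle\hat S)\le a(S,V\setminus S)/\alpha$. Only pairs of $X^*$ leave $\hat S$, so (b) gives $\mu(\hat S)\le a(X^*)/\phi$. Now (5) follows from $\mu(S)\le\mu(\hat S)+a(S\triangle\hat S)$.

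In each $C\in\mathcal P$, repeatedly call the oracle on the remaining nodes. Whenever it returns a cut of conductance at most $\alpha/4$, delete the side of smaller volume. Stop when no such cut is returned, or as soon as the deleted set $S_C$ has volume at least $a(C)/4$. If $a(S_C)<a(C)/4$, the remaining nodes form a core of the required conductance. Otherwise declare the core empty.

Let $\mu_C=\min(a(S_C),a(C\setminus S_C))$. A deletion takes at most half of the remaining volume, so $a(S_C)\le\frac58a(C)$. Hence $a(S_C)\le2\mu_C$, and the volume of $C$ outside its core is at most $4\mu_C$. Adding up the deleted cuts gives
$$a(S_C,C\setminus S_C)\le\frac\alpha4a(S_C)\le\frac\alpha2\mu_C.$$
For $S=\bigcup_CS_C$, we therefore have $\mu(S)=\sum_C\mu_C$ and $a(S,V\setminus S)\le a(X)+\frac\alpha2\mu(S)$. Substituting in (5) yields
$$\mu(S)\le\frac{2a(X^*)}\phi+\frac{2a(X)}\alpha.$$
Since $a(R)\le4\mu(S)$ and $\alpha/\phi\le5\kappa$, we get $\alpha\,a(R)\le40\kappa\,a(X^*)+8a(X)$. Sum over the graphs and apply (a).

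*Part (d).* Run Split from $\mathcal P$ with every $\tau_i=\varepsilon$. Claim 3 gives the ordinary conductance, and refinement preserves (b). A split made in $G_i$ adds at most $\varepsilon\min(a_i(A),a_i(B))$ to the min-graph cost. Apply Claim 4 with $\omega=a_i$ for each $i$. The final min-graph cost is at most
$$9\log n\cdot\frac\varepsilon2a_s(V)+\frac\varepsilon2\log n\sum_ia_i(V)=5\varepsilon\log n\,a_s(V).\qquad\square$$

Any other refinement procedure may be used in (d). For example, on unweighted graphs the node-weighted form of [6, Theorem 1.5] either certifies conductance $\psi$ or returns a cut of weight
$$O(\psi\log\log n)\,a(A)\log\frac{a(W)}{a(A)}.$$
Charging these cuts to the potential of Claim 4 gives ordinary conductance $\varepsilon/\log\log n$ at min-graph cost $O(\varepsilon\log n)\,a_s(V)$, with (b) intact. That gain is due to [6].

#### Proof of Theorem 4

Root each tree at a non-leaf vertex, subdividing an edge if necessary. For a tree vertex $t$, let $V_t$ be the set of leaves in its subtree, and let $w(t)$ be the weight of the edge above it. The sparsifier property gives $a(V_t,V\setminus V_t)\le w(t)$.

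Let $\mathcal M_i$ consist of the cut semimetrics of the sets $V_t$ in the tree for $G_i$, and let $\lambda_i=\alpha_i$. The program is now a linear program of polynomial size. By Claim 2(ii), its optimum satisfies $F(y)\le\mathrm{OPT}$.

*Smoothed medians.* Fix a tree and a distribution $y$ on $V$. For $\theta\in[\frac12,\frac34]$, the vertices $t$ with $y(V_t)>\theta$ form a path starting at the root. Let $\tilde y$ be the distribution of the last vertex of this path when $\theta$ is uniform. That vertex lies in the subtree of $t$ with probability $\chi(y(V_t))$, where
$$\chi(z)=\min(1,\max(0,4z-2)).$$
Let $e_t$ denote unit vectors indexed by tree vertices, and let $t^+$ be the parent of $t$, with $e_{t^+}=0$ at the root. Then
$$\tilde y=\sum_t\chi(y(V_t))\,(e_t-e_{t^+}).$$

This formula defines a continuous piecewise linear map on all non-negative vectors $y$. Its right derivative in the coordinate $y(v)$ is $4\sum(e_t-e_{t^+})$, summed over the vertices $t$ on the path from $v$ to the root that have $y(V_t)\in[\frac12,\frac34)$. These vertices are consecutive, because $y(V_t)$ is monotone along the path. The sum therefore telescopes, and the derivative has $\ell_1$ norm at most 8. Changing one coordinate at a time gives
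$$\|\tilde y-\tilde y'\|_1\le8\|y-y'\|_1.$$

*Cost.* For each $i$, use (D) to draw labels $\ell_i(u)\sim\tilde y^i_u$. Place two nodes in the same cluster when all $p$ of their labels agree. Nodes $u$ and $v$ are separated with probability at most $16p\,x(u,v)$. By Markov's inequality, a trial has cost at most $17pF(y)$ with probability at least $1/17$. Repeat until this happens.

*Ambient conductance.* The following argument applies to every outcome. Fix a graph, and send $a(u)$ units along the tree from each leaf $u$ to $\ell(u)$. Suppose that this path uses the edge above $t$.

- If $u\in V_t$, the label lies outside the subtree of $t$. So $\chi(y_u(V_t))<1$, which means $y_u(V_t)<3/4$.
- If $u\notin V_t$, the label lies inside that subtree. So $\chi(y_u(V_t))>0$, which means $y_u(V_t)>1/2$.

In both cases $q_u(V_t)\ge1/4$. By (3), the load on the edge is at most
$$4\sum_ua(u)q_u(V_t)\le\frac{8a(V_t,V\setminus V_t)}\alpha\le\frac{8w(t)}\alpha.$$

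Given $S$, take a set $E_S$ of tree edges that separates $S$ from $V\setminus S$ and has weight at most $Q\,a(S,V\setminus S)$. The nodes of a cluster $C$ share one label. After $E_S$ is deleted, the component of that label misses either $S$ or $V\setminus S$. Hence all nodes of $C\cap S$, or all nodes of $C\setminus S$, send their flow through $E_S$. So $\mu(S)$ is at most the total load on $E_S$, which is at most $8Q\,a(S,V\setminus S)/\alpha$. $\square$

#### Proof of Theorem 5

Claim 3 gives the conductance bound. Note that $2\tau_i=\alpha_i/4$.

*Part (b).* Suppose a reference cluster $D$ is divided for the first time by a split in $G_i$. Let $T$ be the part of $D$ with smaller volume in $G_i$. The other nodes on the side of $T$ lie outside $D$, so (4) gives
$$\alpha\,a(T)\le a(T,D\setminus T)\le a(T,V\setminus D)+\tfrac\alpha4a(T)\le\tfrac34\alpha\,a(T).$$
This is impossible, since $a(T)>0$.

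*Part (a).* We first bound the volume that the reference clusters lose, much as in expander trimming [4]. Fix $D\in\mathcal P^*$ and put $h_D=a(D,V\setminus D)$, so that $\sum_Dh_D=2\,\mathrm{OPT}$.

Start with $D_0=D$. Whenever a split divides $D_{j-1}$, call its lighter part $T_j$ and its heavier part $D_j$. Stop following $D$ when the algorithm ends, or as soon as $Y=\bigcup_jT_j$ has volume at least $a(D)/4$. Then $a(Y)\le\frac58a(D)$.

Each $D_{j-1}$ is the whole intersection of $D$ with a current cluster. So (4) gives
$$a(T_j,D_j)\le a(T_j,V\setminus D)+\tfrac\alpha4a(T_j).$$
Summing over $j$ and using the conductance of $D$, we obtain
$$\tfrac\alpha2a(Y)\le a(Y,D\setminus Y)\le h_D+\tfrac\alpha4a(Y).$$
Hence $\frac\alpha4a(Y)\le h_D$ and $a(Y,D\setminus Y)\le2h_D$.

Set $Z_D=Y$ if $a(Y)<a(D)/4$, and $Z_D=D$ otherwise. In both cases $D\setminus Z_D$ is never split, and
$$\tfrac\alpha4a(Z_D)\le4h_D,\qquad a(Z_D,D\setminus Z_D)\le2h_D.$$

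Let $Z=\bigcup_DZ_D$. Define $\omega(v)=a(v,V\setminus Z)+\frac\alpha4a(v)$ for $v\in Z$, and $\omega(v)=0$ elsewhere. Then
$$\omega(V)\le\sum_D(2h_D+h_D+4h_D)=14\,\mathrm{OPT}.$$
For any split $(A,B)$, apply (4) to $A\cap Z$ and to $B\cap Z$. This gives
$$a(A\cap Z,B\cap Z)\le\min(\omega(A),\omega(B)).$$
By Claim 4, the cut edges with both ends in $Z$ weigh at most $7\log n\cdot\mathrm{OPT}$.

Every other cut edge lies in $X^*$ or joins some $Z_D$ to $D\setminus Z_D$. These edges weigh at most $\mathrm{OPT}+4\,\mathrm{OPT}$. $\square$

#### Proof of Theorem 6

We reduce from Set Splitting with sets of size two or three, which is NP-complete [17]. The task is to colour the elements with 0 and 1 so that every set receives both colours. Encoding such a colouring by two disjoint connected subgraphs is a classical device [18]. Hypercubes are the standard obstruction to expander decomposition [19].

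*Construction.* By repeating sets, assume that there are $N=2^k\ge8$ sets and at most $N$ elements. Create a node for each element. For each $b\in\{0,1\}$, also create:

- a hub $h_b$;
- a complete binary tree of height $k$, whose leaves represent the sets;
- a node $r_b$ at height $k+1$, whose only child is the root of this tree, regarded as a left child;
- a $k$-dimensional hypercube $U_b$.

Then $n\le8N$, so $k\ge\frac12\log n$. Put $\Lambda=4Nn^c$ and $\eta=\min(\phi,1/k)$. For each $b$, add the following edges.

| Edge | Weight in $G_1$ | Weight in $G_2$ |
|---|---|---|
| each element to $h_b$ | $N$ | $1$ |
| each leaf to each element of its set | $1$ | $0$ |
| each leaf of tree $b$ to $h_b$ | $0$ | $1$ |
| each node of height $j\ge1$ to its left child | $2^{-j}$ | $0$ |
| each node of height $1\le j\le k$ to its right child | $0$ | $2^{-j}$ |
| $h_b$ to $r_b$ | $0$ | $N$ |
| $h_b$ to each node of $U_b$ | $\Lambda$ | $0$ |
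| $r_b$ to each node of $U_b$ | $0$ | $\Lambda$ |
| each edge of the cube $U_b$ | $\eta\Lambda$ | $\eta\Lambda$ |

In either graph, the edges touching one cube weigh $P=N\Lambda(1+k\eta/2)$, and $N\Lambda\le P\le\frac32N\Lambda$. All edges touching no cube together weigh at most $2N^2+16N\le4N^2\le n^{-c}P$. Therefore
$$4P\le a_s(V)/2\le5P.$$

*A valid colouring gives a good clustering.* Let $C_b$ contain the nodes created for $b$ and the elements of colour $b$. No edge touching a cube is cut, so at most an $n^{-c}$ fraction of the weight is cut.

To bound the conductance, we give a rooted spanning tree of $C_b$ in each graph. In it, every edge weighs at least $1/9$ of the volume of the subtree hanging from that edge. This suffices. If $S$ is the side of a cut that avoids the root, the subtrees at the nodes of $S$ with parent outside $S$ cover $S$. The cut therefore weighs at least $a(S)/9$.

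In $G_1$, take $h_b$ as the root and attach to it the cube nodes and the elements of colour $b$. Attach each leaf to one of its elements of colour $b$. Attach each node of positive height to its left child. The hanging volumes are as follows.

- At a cube node it is at most $2\Lambda$, on an edge of weight $\Lambda$.
- At a node of height $j\ge1$ it is at most $3\cdot2^{-j}$, on an edge of weight $2^{-j}$.
- At a leaf it is at most $5$, on an edge of weight $1$.
- At an element it is at most $4N+5N$, on an edge of weight $N$.

In $G_2$, take $r_b$ as the root and attach to it the cube nodes and $h_b$. Attach the leaves and the elements to $h_b$, and each internal tree node to its right child. The first two bounds above still hold. The hanging volume is at most $3$ at a leaf and $2$ at an element, on edges of weight $1$. At $h_b$ it is at most $3N+3N+2N$, on an edge of weight $N$.

*A cheap partition gives a valid colouring.* Take a partition with conductance at least $\phi$ in both graphs. Each of its clusters is connected in both.

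The two hubs lie in different clusters. Otherwise, separating $U_0\cup\{h_0\}$ from the rest of their cluster would give a cut in $G_1$ of conductance at most $N^2/(N\Lambda)<\phi$.

Suppose that $r_b$ lies in the cluster of $h_b$ for both values of $b$. In $G_1$, every path from a node of positive height to $h_b$ passes through its left child. In $G_2$, every path from an internal tree node to $h_b$ passes through its right child. By induction from $r_b$, the cluster of $h_b$ contains every leaf of tree $b$. Connectivity in $G_1$ then forces it to contain an element of every set. Giving colour 0 to the elements in the cluster of $h_0$, and colour 1 to the rest, is therefore a valid colouring.

Suppose instead that $r_b$ and $h_b$ are separated for some $b$. A cluster meeting both $U_b$ and its complement would have to contain $h_b$, by connectivity in $G_1$, and $r_b$, by connectivity in $G_2$. So every cluster meeting $U_b$ lies inside $U_b$.

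If such a cluster has two or more nodes, cut it along a coordinate on which it is not constant. The crossing edges form a matching, so this cut has conductance at most $\eta/(1+k\eta)<\phi$. Hence all nodes of $U_b$ are singletons. It follows that
$$a_s(X)\ge2P\ge\tfrac15a_s(V)$$
and
$$a_m(X)\ge\tfrac12Nk\eta\Lambda\ge\frac{k\eta}{30}a_s(V)\ge\tfrac1{60}\min(1,\phi\log n)\,a_s(V).$$

Thus any partition of the kind described in the theorem yields a valid colouring, which can be checked in polynomial time. $\square$

#### Remarks on the two approximation factors

Suppose an algorithm, given the $\alpha_i$, always returns ambient conductance at least $\alpha_i/L$ at sum-graph cost at most $A\cdot\mathrm{OPT}$. Assume that $L$ is polynomially bounded in $n$.

*Conductance.* On one connected graph, the algorithm returns $\{V\}$ if the conductance is at least $\alpha$. It cannot return $\{V\}$ if the conductance is below $\alpha/L$. It therefore estimates conductance within a factor $L$.

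*Multicut.* Take a multicut instance with integer capacities $c$, no isolated nodes, and positive optimum. Use $c$ as one graph, with threshold $1/c(V)$. For each terminal pair, add a unit-weight complete graph with threshold $1/n$ and with loops of weight $n^2L$ at the two terminals. Scale the added graphs so that their total weight is below one.

The components left by an optimal multicut meet all thresholds. Indeed, any cut of such a component has a side $S$ that contains neither terminal of a given pair. In the graph for that pair, the cut weighs at least a $1/n$ fraction of the volume of $S$.

Conversely, keeping a pair together gives ambient conductance at most $(n-1)/(n^2L)<1/(nL)$ in its graph. The algorithm therefore yields a $2A$-approximation for multicut.

## References

1. Narayanan M, Vetta A, Schadt EE, Zhu J (2010) Simultaneous clustering of multiple gene expression and physical interaction datasets. PLoS Comput Biol 6: e1000742.
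2. Kannan R, Vempala S, Vetta A (2004) On clusterings: good, bad and spectral. J ACM 51: 497–515.
3. Li Z, Narayanan M, Vetta A (2014) The complexity of the simultaneous cluster problem. J Graph Algorithms Appl 18: 1–34.
4. Saranurak T, Wang D (2019) Expander decomposition and pruning: faster, stronger, and simpler. In: Proc SODA. arXiv:1812.08958.
5. Bansal N, Jambulapati A, Saranurak T (2026) Expander decomposition with almost optimal overhead. arXiv:2602.15015.
6. Anand A (2026) Greedy region growing: improved approximations for cutwidth, pathwidth, flow-expander decomposition, and more. arXiv:2610.17237.
7. Spielman DA, Teng SH (2004) Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. In: Proc STOC. pp 81–90.
8. Fleischmann H, Li GZ, Li J (2025) Faster weak expander decompositions and approximate max flow. arXiv:2511.02943.
9. Arora S, Rao S, Vazirani U (2009) Expander flows, geometric embeddings and graph partitioning. J ACM 56(2): article 5.
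10. Andersen R, Lang KJ (2008) An algorithm for improving graph partitions. In: Proc SODA. pp 651–660.
11. Garg N, Vazirani VV, Yannakakis M (1996) Approximate max-flow min-(multi)cut theorems and their applications. SIAM J Comput 25: 235–251.
12. Kleinberg J, Tardos É (2002) Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. J ACM 49: 616–639.
13. Räcke H, Shah C (2014) Improved guarantees for tree cut sparsifiers. In: Proc ESA. pp 774–785.
14. Sinclair A, Jerrum M (1989) Approximate counting, uniform generation and rapidly mixing Markov chains. Inform Comput 82: 93–133.
15. Chang A, Naor A, Ren K (2024) Random zero sets with local growth guarantees. arXiv:2410.21931. Extended abstract in Proc STOC 2025.
16. Grötschel M, Lovász L, Schrijver A (1988) Geometric Algorithms and Combinatorial Optimization. Springer.
17. Garey MR, Johnson DS (1979) Computers and Intractability. Freeman. Problem SP4.
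18. Brouwer AE, Veldman HJ (1987) Contractibility and NP-completeness. J Graph Theory 11: 71–79.
19. Alev VL, Anari N, Lau LC, Oveis Gharan S (2018) Graph clustering using effective resistance. In: Proc ITCS.
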